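# The locality of approximate max flow on small depth networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far information must travel in order to compute a flow of value at least $(1-\epsilon)$ of the maximum on an acyclic zero-one network of depth $r$. We consider *local* algorithms, which communicate in rounds along the edges, but not through the source or the sink. Let $\chi$ bound the *path count* of an edge, the number of $s$-$t$ paths that contain it. For $r\ge3$ and $\epsilon\le 1/50$, we construct networks that require $\Omega\big(r\epsilon^{-1}\log\chi/\log(\epsilon^{-1}\log\chi)\big)$ rounds, even with randomization. For $r=O(\operatorname{polylog}\chi)$, we show nonconstructively that $O(r\epsilon^{-1}\log\chi/\log\log\chi)$ rounds with unbounded messages suffice for a fractional flow. The bounds match when $r$ and $\epsilon^{-1}$ are both $O(\operatorname{polylog}\chi)$.

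In particular, fractional bipartite matching with maximum degree $\Delta$ takes $\Theta(\epsilon^{-1}\log\Delta/\log\log\Delta)$ rounds when $50\le\epsilon^{-1}=O(\operatorname{polylog}\Delta)$. This is the product of the two previously known lower bounds. A second construction gives a product lower bound in terms of the number of edges.

## 1. Introduction

Throughout, a *network* is a directed acyclic graph with unit capacities, a source $s$ and a sink $t$. Its other vertices are *inner* vertices. The *depth* is the largest number of edges on an $s$-$t$ path, and the *path count* of an edge is the number of $s$-$t$ paths through it. We write $m$ for the number of edges and $M^*$ for the maximum flow value. Flows may be fractional.

Cohen [8] computes a flow of value $(1-\epsilon)M^*$ on a network of depth $r$ in $O(r^3\epsilon^{-3}\log^2m\log(m\epsilon^{-1}))$ parallel time with a linear number of processors. Her algorithm has three nested loops. A sweep that computes path counts takes $r$ steps. The number of sweeps in a blocking flow computation grows with the logarithm of the path counts. The number of blocking flow computations grows with $\epsilon^{-1}$. She proposes to avoid blocking flows by repeatedly adjusting the weights of weighted path counts. We show that the three costs multiply, up to a factor of $\log(\epsilon^{-1}\log\chi)$, for every algorithm that passes information along the edges.

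We use the LOCAL model on the inner vertices (see Section 2). Kuhn, Moscibroda, and Wattenhofer [15] showed that a constant factor approximation of maximum matching requires $\Omega(\log\Delta/\log\log\Delta)$ rounds on graphs of degree $\Delta$, and $\Omega(\sqrt{\log n/\log\log n})$ rounds on graphs with $n$ vertices. Paths give a separate bound of $\Omega(\epsilon^{-1})$ (see [5]). To our knowledge, the maximum of these was the best lower bound for approximate matching. Stronger bounds are known for maximal matching [14] and for some integer programs [7], but they do not apply to fractional matching or flow.

As for upper bounds, packing programs can be approximated in $O(\epsilon^{-1}\log n)$ rounds [15], and a similar iteration count is obtained in parallel algorithms through area convexity [16]. Among bounds independent of $n$, fractional matching takes $O(\epsilon^{-2}\log\Delta)$ rounds [2], and $O(\log\Delta/\log\log\Delta)$ rounds suffice for fixed $\epsilon$ [4]. Local flow algorithms with additive error appear in [9], and distributed algorithms based on path counts appear in [11].

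We obtain the following bounds. Logarithms are binary.

**Theorem 1.1** *Let $r\ge3$, $\chi\ge2$, and $0<\epsilon\le1/50$. There is a network of depth at most $r$, with path counts at most $\chi$, on which every local $(1-\epsilon)$-approximation requires*

$$\Omega\left(\frac r\epsilon\left(\sqrt{\log\chi}+\frac{\log\chi}{\log(\epsilon^{-1}\log\chi)}\right)\right)$$

*rounds. For any integer $\Delta$ with $\Delta^{\lfloor r/3\rfloor}\ge\chi$, the inner vertices can be made to have in-degree and out-degree at most $\Delta$.*

**Theorem 1.2** *Let $r\ge3$, $0<\epsilon\le1/50$, and $r\epsilon^{-1}\le m^{1/3}$. There is a network of depth $r$ with at most $m$ edges on which every local $(1-\epsilon)$-approximation requires*

$$\Omega\left(\frac r\epsilon\sqrt{\frac{\log m}{\log(\epsilon^{-1}\log m)}}\right)$$

*rounds.*

**Theorem 1.3** *Fix $c\ge1$. Let $\chi\ge4$, $r\le(\log\chi)^c$, and $0<\epsilon<1$. There exists a deterministic local algorithm that computes a fractional flow of value at least $(1-\epsilon)M^*$, on every network of depth at most $r$ with path counts at most $\chi$, in*

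$$O\left(\frac r\epsilon\cdot\frac{\log\chi}{\log\log\chi}\right)$$

*rounds. The implied constant depends only on $c$.*

Theorems 1.1 and 1.3 match when $r$ and $\epsilon^{-1}$ are polylogarithmic in $\chi$. If inner vertices have in-degree and out-degree at most $\Delta\ge2$, then path counts are at most $\Delta^r$. For such networks, with $r\ge 3$ and $50\le\epsilon^{-1}\le(r\log\Delta)^{O(1)}$, the number of rounds is therefore

$$\Theta\left(\frac{r^2\log\Delta}{\epsilon\log(r\log\Delta)}\right).$$

This is nearly quadratic in the depth, although augmenting paths of length $O(r\epsilon^{-1})$ suffice to reach a near-maximum flow [8].

The lower bounds allow the algorithm to be tailored to the network. Global invariants, such as the step sizes in Cohen's algorithm, are therefore free. Hence the bounds cover her linear-processor algorithm, and every reweighting scheme that uses only sweeps and such invariants.

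They do not cover general PRAM algorithms, which may use matrix multiplication or pointer jumping. The networks of Theorem 1.1 are very large, so Theorem 1.2 is the relevant statement when time is measured in terms of $m$. The algorithm of Theorem 1.3 uses unbounded messages and a finite table that we prove to exist but do not construct.

The paper is organized as follows.

In Section 2 we define the model and reduce the lower bounds to statements about fractional matchings.

In Section 3 we give the main construction. A known way to hide a set of vertices for one more round is to equalize degrees by adding a few vertices of much larger degree. This idea underlies the cluster trees of [15] and the degree padding of Kapralov, Mitrović, Norouzi-Fard, and Tardos [13]. Each use multiplies the degree. Our new step makes the padded graph regular again while preserving the approximation gap, so that padding can restart from small multiplicities. Over $\Theta(\epsilon^{-1})$ stages the degrees then add instead of multiplying.

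In Section 4 we give a second construction, a tensor power of paths, and prove Theorems 1.1 and 1.2. For constant $\epsilon\le1/50$ it gives a short proof of the bound of [15] in terms of $n$, without graphs of large girth.

In Section 5 we prove Theorem 1.3. We average an optimal flow over paths that look alike up to a given distance. These averages form a martingale, and its entropy is bounded by the path counts.

Section 6 states the consequences for bipartite matching.

## 2. Preliminaries

We assume that no edge joins $s$ directly to $t$. Inner vertices have distinct identifiers. Distances are measured in the undirected graph on the inner vertices. The *$T$-view* of an edge $e$ consists of all edges incident at inner vertices within distance $T$ of an inner endpoint of $e$, with their directions and the names of their endpoints.

A *$T$-round local algorithm* determines the flow on each edge from its $T$-view and a shared random string. It is a *$(1-\epsilon)$-approximation* on a network if, for every choice of identifiers, its output is always a flow and has expected value at least $(1-\epsilon)M^*$.

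Let $H$ be a simple bipartite graph with designated left and right sides, and let $\nu(H)$ be the size of a maximum matching. A *fractional matching* $x$ gives nonnegative values to the edges, with total at most 1 at each vertex. We write $|x|$ for the sum of all values.

**Definition 2.1** The *$k$-ball* of an edge $ab$ of $H$ consists of the edges that have an endpoint at distance less than $k$ from $\{a,b\}$. Isomorphisms of balls must preserve the central edge and the sides. A fractional matching is *$k$-local* if it gives equal values to edges with isomorphic $k$-balls. The graph $H$ is *$(k,\epsilon)$-hard* if every $k$-local fractional matching has $|x|<(1-\epsilon)\nu(H)$.

**Proposition 2.2** *Let $H$ be $(k,\epsilon)$-hard with maximum degree $D$. Let $h\ge1$, $h'\ge0$, and $\Delta$ be integers with $\Delta^{h'+1}\ge D$. There is a network of depth $h+2h'+2$, with path counts at most $D$ and inner in-degrees and out-degrees at most $\Delta$, on which every local $(1-\epsilon)$-approximation takes at least $hk-1$ rounds. If $h'=0$, it has $h|E(H)|+|V(H)|$ edges.*

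**Proof:** Replace each left vertex by a complete $\Delta$-ary out-tree of height $h'$, with an edge from $s$ to its root. Replace each right vertex by a similar in-tree, with an edge from its root to $t$. An *assignment* maps, for each vertex of $H$, its incident edges to leaves of its tree, at most $\Delta$ to a leaf. Given an assignment, replace each edge of $H$ by a *cable*, a directed path of $h$ edges between its two leaves.

The network consists of one copy for each assignment, all sharing $s$ and $t$. If $h'=0$ there is only one copy. The $s$-$t$ paths of a copy correspond to the edges of $H$, and its maximum flow is $\nu(H)$. The stated parameters follow.

Run a $T$-round approximation with uniformly permuted identifiers. Let $x_{ab}$ be the expected flow on the first edge of the cable of $ab$, in a uniformly random copy. Then $x$ is a fractional matching with $|x|\ge(1-\epsilon)\nu(H)$.

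Suppose that $T+1<hk$. Reaching the tree of a vertex at distance $j$ from $\{a,b\}$ requires crossing $j$ cables. So the view meets only trees of vertices at distance less than $k$, and cables incident at these trees. The assignments at different vertices are independent and uniform. Hence the distribution of the view depends only on the isomorphism type of the $k$-ball of $ab$. Thus $x$ is $k$-local, a contradiction. ∎

## 3. Hard graphs of bounded degree

This section proves the following.

**Theorem 3.1** *For every integer $g\ge1$ and even $L\ge2$, there is a bipartite graph of maximum degree at most $(43g^2L)^{L+2}$ that is $(g(L+2),\epsilon)$-hard for all $\epsilon<1/(12g)$.*

### 3.1. Refinement sequences

We describe a multigraph $\Gamma$ by a symmetric matrix of nonnegative integers $\Gamma(u,v)$. A loop contributes one to the degree.

A *refinement sequence* is a sequence $\Pi_0,\ldots,\Pi_k$ of partitions of the vertices with three properties. The partition $\Pi_0$ has one block. Each partition refines the previous one. Any two vertices in the same block of $\Pi_{j+1}$ have the same number of edges into each block of $\Pi_j$.

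**Proposition 3.2** *Given a refinement sequence $\Pi_0,\ldots,\Pi_k$ of $\Gamma$, there are an integer $R$ and a simple bipartite graph $H$ such that:*

*i. Each vertex $u$ of $\Gamma$ has $R$ copies on each side of $H$, and each copy has exactly $\Gamma(u,v)$ neighbors among the copies of $v$.*

*ii. For each block of $\Pi_k$, all edges of $H$ that join copies of vertices of that block have isomorphic $k$-balls.*

**Proof:** Take a left and a right copy of the vertex set, and join left $u$ to right $v$ by $\Gamma(u,v)$ edges. Free groups are residually finite, so there is a finite group with one generator $\gamma_e$ for each of these edges and no nontrivial reduced relation of length at most $2k+2$. Let $R$ be its order. For each edge $e=uv$ and each group element $\gamma$, join left $(u,\gamma)$ to right $(v,\gamma\gamma_e)$. The resulting graph $H$ satisfies (i) and has girth greater than $2k+2$.

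Extend the partitions to $H$. For an edge $ab$, let $B_j(a,b)$ be the tree of depth $j$ that hangs at $a$ away from $b$. We claim that $B_j(a,b)\cong B_j(a',b')$ whenever $a,a'$ share a block of $\Pi_j$ and $b,b'$ share a block of $\Pi_{j-1}$.

Indeed, the neighbors of $a$ other than $b$ can be paired with the neighbors of $a'$ other than $b'$ so that paired vertices share a block of $\Pi_{j-1}$. This settles $j=1$. For $j>1$, apply induction to each pair, using that $a,a'$ share a block of $\Pi_{j-2}$. Part (ii) follows by taking $j=k$ at both endpoints. ∎

### 3.2. The construction

Let

$$w=8gL,\qquad b=w+L/2,\qquad N=2b+g(w+L+b)+w,\qquad d_0=bN^{L+1}.$$

The final multigraph will have $N\le43g^2L$ vertices.

We build multigraphs $\Gamma_0\subset\cdots\subset\Gamma_g$. Each $\Gamma_i$ has vertex set $V_i$, is $d_i$-regular, and has a distinguished set $Z_i$ of $b$ vertices. The set $V_0$ consists of $Z_0$ and another set $C$ of $b$ vertices. In $\Gamma_0$ every vertex has $d_0$ loops and no other edges.

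**Algorithm 3.3** [Obtain $\Gamma_i$ from $\Gamma_{i-1}$]

i. Add a set $X_i$ of $w$ vertices. Join each of them to each vertex of $Z_{i-1}$ by $b$ edges. Set
$$S_{-1}=X_i,\qquad S_0=V_{i-1},\qquad \delta_{-1}=b^2,\qquad\delta_0=bw .$$

ii. For $j=1,\ldots,L$, add a *padding vertex* $v_j$:

- If $j=1$, join it to each vertex of $S_0\setminus Z_{i-1}$ by $\delta_0$ edges.
- If $j\ge2$, join it to each vertex of $S_{j-3}$ by $\delta_{j-1}-\delta_{j-3}$ edges.
- Let $\delta_j$ be the number of edges just added, and set $S_j=S_{j-2}\cup\{v_j\}$.

iii. Set $d_i=d_{i-1}+\delta_{L-2}$. Put $d_{i-1}$ loops at $v_j$ for each even $j<L$. Put $d_i-\delta_L$ loops at $v_L$.

iv. Add a set $Z_i$ of $b$ vertices, each with $\delta_{L-1}$ loops. Join each of them to each vertex of $S_{L-1}$ by $(d_i-\delta_{L-1})/b$ edges.

The symbols $v_j$, $S_j$, and $\delta_j$ always refer to the stage under discussion. The final multigraph $\Gamma$ is $\Gamma_g$ together with a set $X_{g+1}$ of $w$ vertices, each joined by one edge to each vertex of $Z_g$.

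**Proposition 3.4** *All multiplicities above are nonnegative integers. In each stage, for $0\le j\le L$,*

$$\text{every vertex of }S_{j-1}\text{ has }\delta_{j-1}\text{ edges into }S_j. \tag{1}$$

*Moreover, $\Gamma_i$ is $d_i$-regular, and $\Gamma$ has maximum degree at most $N^{L+2}$.*

**Proof:** Since $C\subseteq S_0\setminus Z_{i-1}$, we have $\delta_1\ge b^2w\ge2\max\{\delta_{-1},\delta_0\}$. For $j\ge2$, induction gives $\delta_{j-1}\ge2\delta_{j-3}$, and hence $\delta_j\ge w\delta_{j-1}/2\ge2\delta_{j-1}$. Also $\delta_j\le N\delta_{j-1}$, so $\delta_L\le bwN^L\le d_0$. All $\delta_j$ and $d_i$ are multiples of $b$. This proves the first assertion.

Statement (1) is immediate for $j=0,1$. Let $j\ge2$, so that $S_{j-1}=S_{j-3}\cup\{v_{j-1}\}$. A vertex of $S_{j-3}$ has $\delta_{j-3}$ edges into $S_{j-2}$ and $\delta_{j-1}-\delta_{j-3}$ edges to $v_j$. The vertex $v_{j-1}$ has $\delta_{j-1}$ edges into $S_{j-2}$ and none to $v_j$. This proves (1).

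The set $V_i$ is the disjoint union of $S_{L-2}$, $\{v_L\}$, $S_{L-1}$, and $Z_i$. By (1), a vertex of $S_{L-2}$ has degree $d_{i-1}+\delta_{L-2}=d_i$ in $\Gamma_i$. Steps iii and iv bring the other three parts to degree $d_i$, where for $Z_i$ we use $|S_{L-1}|=b$.

Finally, all degrees in $\Gamma$ are at most $d_g+w\le(g+2)d_0\le N^{L+2}$. ∎

### 3.3. Bound on the number of rounds

**Proposition 3.5** *The multigraph $\Gamma$ has a refinement sequence $\Pi_0,\ldots,\Pi_k$ with $k=g(L+2)$ in which $V_0$ is a block of $\Pi_k$.*

**Proof:** Call the sets $C$, $X_i$, $Z_i$ and the single padding vertices *atoms*. Two vertices of one atom have the same number of edges into every atom. Thus blocks that are atoms need no checking. Write $[U]$ for the partition into $U$ and the atoms outside $U$, and define $[U,U']$ similarly.

After $\Pi_0$, list the following $L+2$ partitions for each of the stages $i=g,g-1,\ldots,1$:

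$$[V_i\setminus Z_i],\quad[S_L,S_{L-1}],\quad[S_{L-1},S_{L-2}],\quad\ldots,\quad[S_0,S_{-1}]=[V_{i-1}].$$

Each partition refines the one before it. By construction, each vertex outside $V_i$ has the same number of edges to all vertices of $V_i\setminus Z_i$. So in stage $i$ we only need to count edges of $\Gamma_i$.

The step to $[V_i\setminus Z_i]$ is valid because $\Gamma_i$ is regular and $V_i$ lies within one block of the preceding partition.

The step to $[S_L,S_{L-1}]$ is valid because $\Gamma_i$ is regular and the number of edges into $Z_i$ is constant on each of the two sets.

It remains to check the step from $[S_j,S_{j-1}]$ to $[S_{j-1},S_{j-2}]$, for $1\le j\le L$. Let $l\in\{j-1,j-2\}$. A vertex of $S_l$ has the following edges.

- Into its own block of $[S_j,S_{j-1}]$ it has no edges if $l$ is odd, and $d_{i-1}$ edges if $l$ is even. Here we use $l<L$.
- Into the other of these two blocks it has $\delta_l$ edges, by (1).
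- Its number of edges into $Z_i$ depends only on the parity of $l$.
- Let $j'>j$. If $j'-l$ is even, it has no edges to $v_{j'}$. Otherwise $j'\ge l+3$, so $S_l\subseteq S_{j'-3}$, and it has $\delta_{j'-1}-\delta_{j'-3}$ edges to $v_{j'}$.

None of these numbers depends on the choice of the vertex in $S_l$. ∎

### 3.4. The approximation gap

**Proof of Theorem 3.1:** Apply Proposition 3.2 to this sequence to obtain $H$ and $R$. The degree bound follows from Proposition 3.4.

Match $C$ along its loops, and match $X_{i+1}$ into $Z_i$ for $0\le i\le g$. Lifting these edges to $H$ gives

$$\nu(H)\ge R\big(b+2w(g+1)\big).$$

Give weight $y=0$ to copies of vertices in the sets $X_i$, weight $1/2$ to copies of vertices in $C$, and weight 1 to all other vertices. Every neighbor of a vertex of weight 0 has weight 1. Hence $y_u+y_v\ge1$ on all edges. The total weight is $Y=R\big(b+2b(g+1)+2gL\big)$, and so

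$$Y-\nu(H)\le R(3g+1)L\le Rb/2,\qquad \nu(H)\le Y\le6gRb. \tag{2}$$

For a fractional matching $x$, let $x(v)$ be its total at $v$. Then

$$Y-|x|=\sum_v y_v\big(1-x(v)\big)+\sum_{uv}x_{uv}(y_u+y_v-1), \tag{3}$$

and every term is nonnegative.

Suppose that $x$ is $k$-local. By Proposition 3.2(ii), all edges that come from loops at $V_0$ have the same value, say $\lambda/d_0$. Those that come from $Z_0$ contribute $Rb\lambda$ to (3).

Each of the $2Rb$ copies of vertices in $C$ has capacity $1-\lambda$ left over from these edges. This capacity is either unused or spent on edges to padding vertices, which have weight 1. In both cases it contributes to (3) at rate $1/2$. Therefore

$$Y-|x|\ge Rb\lambda+Rb(1-\lambda)=Rb .$$

By (2), $|x|\le\nu(H)-Rb/2\le\big(1-1/(12g)\big)\nu(H)$. ∎

## 4. Hard graphs of small size

Two paths of even order have a perfect matching. Moving one vertex from one path to the other destroys it, and does not change the statistics of small balls. We amplify this difference by taking tensor powers. The majority argument below is the one used for independent sets in tensor powers [3, 6].

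**Theorem 4.1** *Let $d$ be odd and $0<\epsilon\le1/50$. There is a $(k,\eps)$-hard bipartite graph with $k\ge2$ and $k=\Omega(\sqrt d/\epsilon)$ that has maximum degree at most $2^d$. Its numbers of vertices and of edges are each at most $2(\sqrt d/\epsilon)^d$.*

**Proof:** Let $\ell$ be the largest even integer not exceeding $\sqrt d/(7\epsilon)$, and let $k=\ell/2-1$. Then $\ell\ge6$ and $\ell^2\ge d$. Let $F_0$ consist of two paths on $\ell$ vertices. Let $F_1$ consist of a path on $\ell-1$ vertices and a path on $\ell+1$ vertices.

Both sides of the bipartite graph $H_i$ are copies of $V(F_i)^d$. A left tuple and a right tuple are adjacent if they are adjacent in $F_i$ in every coordinate. Let $H$ be the disjoint union of $H_0$ and $H_1$. It has degree at most $2^d$, at most $2(4\ell)^d$ edges, and $4(2\ell)^d$ vertices, which gives the stated bounds.

*Balls.* Consider an oriented edge of a path. Its $k$-ball is determined by the numbers of edges behind it and ahead of it, each truncated at $k$. Each of our paths has at least $2k$ edges. So each has exactly two oriented edges of type $(j,k)$ and two of type $(k,j)$ for every $j<k$, and its other oriented edges have type $(k,k)$. Since $F_0$ and $F_1$ have equally many edges, there is a type-preserving bijection between their oriented edges.

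An edge of $H_i$ is a $d$-tuple of oriented edges. Its $k$-ball is determined by their types, because walks in $H_i$ project to walks in each coordinate. Hence a $k$-local fractional matching $x$ has the same total on $H_0$ as on $H_1$. It follows that $|x|\le2\nu(H_1)$.

*Matchings.* Let $n_0=(2\ell)^d$. The graph $F_0$ has a perfect matching, so $\nu(H_0)=n_0$.

Number the vertices of each path of $F_1$ from 1. There are $\ell+1$ odd and $\ell-1$ even vertices, and each edge joins an odd vertex to an even one. Thus the tuples with a majority of even coordinates, on both sides, form a vertex cover of $H_1$.

Let $\beta(p)$ be the probability of a majority of heads in $d$ tosses of a coin with bias $p$. For $1/2\le p\le1/2+1/(2\ell)$,

$$\beta'(p)=d\binom{d-1}{(d-1)/2}\big(p(1-p)\big)^{(d-1)/2}\ge\sqrt{d/2}\,\big(1-\ell^{-2}\big)^{(d-1)/2}\ge\frac{\sqrt d}3 .$$

Since $\beta(1/2)=1/2$, the cover has at most $(1-\gamma)n_0$ vertices, where $\gamma=\sqrt d/(3\ell)\ge7\epsilon/3$. Therefore

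$$\frac{|x|}{\nu(H)}\le\frac{2\nu(H_1)}{n_0+\nu(H_1)}\le\frac{2-2\gamma}{2-\gamma}\le1-\frac\gamma2<1-\epsilon .\qquad∎$$

**Proof of Theorem 1.1:** Apply Proposition 2.2 with $h=\lfloor r/3\rfloor$ and $h'=h-1$ to a hard graph of degree at most $\chi$. It suffices to obtain each of the two terms separately.

For the first term, use Theorem 4.1 with the largest odd $d\le\log\chi$.

For the second, let $g=\lfloor1/(13\epsilon)\rfloor$. If $(86g^2)^4>\chi$, then $\log\chi=O(\log\epsilon^{-1})$ and the first term dominates. Otherwise use Theorem 3.1 with the largest even $L$ such that $(43g^2L)^{L+2}\le\chi$. Since $L\le\log\chi$, maximality gives $L=\Omega(\log\chi/\log(\epsilon^{-1}\log\chi))$. ∎

**Proof of Theorem 1.2:** Let $d$ be the largest odd integer not exceeding

$$\max\left\{1,\ \frac{\log m}{2\log(\epsilon^{-1}\log m)}\right\}.$$

Then $(\sqrt d/\epsilon)^d\le\sqrt m$, and also $2r\le\sqrt m$. Apply Proposition 2.2, with $h=r-2$ and $h'=0$, to the graph of Theorem 4.1. The network has at most $2r(\sqrt d/\epsilon)^d\le m$ edges and requires $\Omega(r\sqrt d/\epsilon)$ rounds. ∎

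## 5. A matching upper bound

In this section all networks have depth at most $r$ and path counts at most $\chi$. Let $\mathcal P$ be the set of $s$-$t$ paths. Edges that lie on no such path receive no flow and are ignored. For nonnegative $z$ on $\mathcal P$, the *load* of an edge is $z(e)=\sum_{P\ni e}z(P)$. We set

$$\Phi(z)=\sum_Pz(P)-\sum_e\big(z(e)-1\big)^+ .$$

### 5.1. The algorithm

**Definition 5.1** All edges have the same *color* at level $-1$. For $i\ge0$, the level-$i$ color of a path is the multiset of the level-$(i-1)$ colors of its edges. The level-$i$ color of an edge is the multiset of the level-$i$ colors of the paths through it.

A color determines the colors at all lower levels. Level-$i$ colors can be computed in $O(r(i+1))$ rounds. For given $r$, $\chi$, and $i$, there are finitely many possible colors. A *table* of level $K$ maps the possible level-$K$ path colors to $[0,1]$.

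**Algorithm 5.2** [Flow from a table]

i. Compute the level-$K$ colors. Let $z(P)$ be the table entry for the color of $P$.

ii. Divide each $z(P)$ by $\max\{1,\max_{e\in P}z(e)\}$, using the loads from step i.

iii. Output the resulting loads.

The output is a flow. Charge the loss of each path in step ii to its most loaded edge. An edge $e$ is charged at most $(z(e)-1)^+$. So the flow has value at least $\Phi(z)$, for the vector $z$ of step i.

**Proposition 5.3** *Suppose that for each network there is a table of level $K$ with $\Phi\ge(1-\epsilon)M^*$. Then one table of level $K$ achieves this for all networks.*

**Proof:** Tables form a compact convex set. For each network, $\Phi-(1-\epsilon)M^*$ is a continuous concave function of the table.

Suppose that no table works for all networks. By compactness, no table works for some finite family. By the minimax theorem, some convex combination of the functions of this family is negative on all tables. By compactness again, the coefficients may be taken rational.

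Take copies of the networks in these proportions, sharing only $s$ and $t$. Colors are unchanged, and both $\Phi$ and $M^*$ add. This network contradicts the hypothesis. ∎

### 5.2. Averages of an optimal flow

Fix a network with $M^*>0$. Let $x$ be the indicator of $M^*$ edge-disjoint paths. Let $x_i(P)$ be the average of $x$ over the paths that have the level-$i$ color of $P$, and let $a_i(e)$ be the load of $x_i$.

Each $x_i$ has total $M^*$. Averaging over a stable coloring would also preserve feasibility [10], but here $a_i(e)$ may exceed 1. We bound the violations by the entropy that each refinement consumes. Martingales of successive estimates play a similar role in agreement protocols [1].

Choose an edge uniformly at random, and let $\mathbb E_i$ denote expectation conditioned on its level-$i$ color. Put

$$\Lambda=1+\ln\chi,\qquad\eta(u)=-u\ln u,\qquad\varphi(u,v)=u\ln(u/v)-u+v ,$$

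with $\eta(0)=\varphi(0,0)=0$. We use three standard properties of $\varphi$. It is subadditive (the log-sum inequality). For $u\ge v$ it increases with $u$ and decreases with $v$. Finally, $\varphi(u,v)\ge(u-v)^2/(2\max\{u,v\})$.

**Proposition 5.4** *Let $p_i=\mathbb E_i\,a_{i+1}$.*

*i. The $p_i$ form a martingale with $0\le p_i\le1$ and $\sum_ep_0(e)\le rM^*$.*

*ii. For all $l\ge0$, $\ \mathbb E_l\sum_{i>l}\varphi(a_i,p_{i-1})\le\Lambda$.*

*iii. $\sum_{i\ge1}\sum_e\varphi(a_i(e),p_{i-1}(e))\le rM^*\Lambda$.*

*iv. $\sum_{i\ge1}\sum_P\varphi(x_i(P),x_{i-1}(P))\le M^*\Lambda$.*

**Proof:** Consider the incidences $(P,e)$ with $e\in P$. An *$(i,j)$-cell* consists of the incidences with a given level-$i$ path color and a given level-$j$ edge color. The partitions into cells of types $(0,-1),(0,0),(1,0),(1,1),\ldots$ successively refine each other.

Paths with the same level-$i$ color have equally many incidences in each $(i,i-1)$-cell. So the average of $x(P)$ over such a cell is $x_i(P)$. Let $x_i'(P,e)$ be its average over the $(i,i)$-cell of $(P,e)$. In the sequence $x_0,x_0',x_1,x_1',\ldots$, each function is the cell average of the next.

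The incidences of a level-$i$ color class of edges form a union of $(i+1,i)$-cells. Hence $p_i$ is the average of the load of $x$ over this class. This proves (i).

Each path crosses a minimum cut, so $|\mathcal P|\le\chi M^*$. By concavity,

$$\sum_P\eta(x_0(P))\le M^*\ln\chi. \tag{4}$$

If $v$ is the average of $u$ over the blocks of a partition, then on each block $\sum\varphi(u,v)=\sum\eta(v)-\sum\eta(u)$. Telescoping, with (4) and the nonnegativity of $\eta$ on $[0,1]$, gives (iv).

Let $\psi_i(e)=\sum_{P\ni e}\eta(x_i'(P,e))$. Both $\psi_i(e)$ and $\sum_{P\ni e}x_i'(P,e)$ depend only on the level-$i$ color of $e$. The latter sum therefore equals $p_i(e)\le1$. It has at most $\chi$ terms, so $0\le\psi_i\le\Lambda$.

Sum over a level-$i$ color class of edges. Subadditivity, the identity above, and concavity give

$$\sum_e\varphi(a_{i+1},p_i)\le\sum_e\sum_{P\ni e}\varphi(x_{i+1},x_i')=\sum_e\sum_{P\ni e}\big(\eta(x_i')-\eta(x_{i+1})\big)\le\sum_e(\psi_i-\psi_{i+1}).$$

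That is, $\mathbb E_i\varphi(a_{i+1},p_i)\le\psi_i-\mathbb E_i\psi_{i+1}$. Telescoping gives (ii). It also gives (iii), since concavity and (4) imply $\sum_e\psi_0(e)\le r\sum_P\eta(x_0(P))\le rM^*\Lambda$. ∎

### 5.3. Removing large loads

Increasing $\chi$ enlarges the class of networks, so we may assume that $\Lambda$ exceeds any constant that depends only on $c$. In particular, $r\le\Lambda^{c+1}$. Set

$$q=\lceil8(c+2)\rceil+1,\qquad\rho=\Lambda^{1/8},\qquad\sigma=\rho^{1/q},\qquad\tau=\rho^2 .$$

Then $\rho^{q-1}\ge r\Lambda$, $\rho\ge3$, and $\ln\sigma\ge2$.

Let $i>q$. A path is *calm* at level $i$ if $x_l(P)\le\sigma x_{l-1}(P)$ for $i-q<l\le i$. An edge is *crowded* at level $i$ if the calm paths through it have total $x_i$-value greater than $\tau$.

Let $z_i(P)=x_i(P)$ if $P$ is calm and contains no crowded edge, and let $z_i(P)=0$ otherwise. Then $z_i(P)$ depends only on the level-$(i+1)$ color of $P$. The load of $z_i$ is at most $\bar a_i=\min\{a_i,\tau\}$.

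**Proposition 5.5** $\displaystyle\sum_{i>q}\sum_P\big(x_i(P)-z_i(P)\big)=O(M^*\Lambda/\log\Lambda)$.

**Proof:** Let $J_l$ be the set of paths with $x_l>\sigma x_{l-1}$. On $J_l$ we have $\varphi(x_l,x_{l-1})\ge(\ln\sigma-1)x_l$. Since $J_l$ is a union of level-$l$ color classes, $x_i$ and $x_l$ have the same total on it for all $i\ge l$. Each $J_l$ affects at most $q$ levels. By Proposition 5.4(iv), paths that are not calm contribute at most $qM^*\Lambda/(\ln\sigma-1)$ to the sum.

An edge that is crowded at level $i$ belongs to

$$A_i=\{e:\ a_{i-q}(e),\ldots,a_{i-1}(e)\ge\rho\}.$$

This set is determined by level-$(i-1)$ colors. Use $\mathbb E_{l-1}a_l\le1$ for $l=i$, and then Markov's inequality for $l=i-1,\ldots,i-q+1$. We obtain

$$\sum_{e\in A_i}a_i(e)\le|A_i|\le\rho^{-(q-1)}\,\big|\{e:a_{i-q}(e)\ge\rho\}\big| .$$

If $a_l\ge\rho$, then $\varphi(a_l,p_{l-1})\ge\varphi(3,1)>1$. By Proposition 5.4(iii), paths through crowded edges contribute at most $\rho^{-(q-1)}rM^*\Lambda\le M^*$ in total. ∎

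### 5.4. Cancellation of the remaining errors

**Proposition 5.6** *For every $k\ge1$,*

$$\sum_e\Big(\sum_{i=q+1}^{q+k}\bar a_i(e)-k-\Lambda^{3/4}\Big)^+\le M^* .$$

**Proof:** Let $\iota(e)$ be the first index in the range of summation with $a_\iota(e)>1$. Edges that have no such index contribute nothing.

At most $8rM^*\Lambda$ edges have such an index. Indeed, by the maximal inequality, the martingale $p_i$ reaches $1/2$ on at most $2rM^*$ edges. On the others, $\varphi(a_\iota,p_{\iota-1})\ge\varphi(1,1/2)>1/6$, and Proposition 5.4(iii) applies.

Let $u_i=\bar a_i-\mathbb E_{i-1}\bar a_i$ and $S=\sum_{\iota<i\le q+k}u_i$. Since $\mathbb E_{i-1}\bar a_i\le1$,

$$\sum_{i=q+1}^{q+k}\bar a_i\le k+\tau+S .$$

The $u_i$ are martingale differences with $u_i\le\tau$. As $p_{i-1}\le1\le\tau$,

$$\mathbb E_{i-1}u_i^2\le\mathbb E_{i-1}(\bar a_i-p_{i-1})^2\le2\tau\,\mathbb E_{i-1}\varphi(a_i,p_{i-1}).$$

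By Proposition 5.4(ii), the total conditional variance that remains after any stopping time is at most $2\tau\Lambda$.

We apply the John–Nirenberg argument. Let $\omega=\sqrt{8\tau\Lambda}\ge\tau$. By Kolmogorov's inequality, after any stopping time the partial sums rise by $\omega$ or more with conditional probability at most $1/4$. When they first do so, the rise is less than $2\omega$. Restarting at these times shows that, given that $\iota$ exists, $\Pr[S\ge2\omega j]\le4^{-j}$ for all integers $j\ge0$. Hence the conditional expectation of $(S-2\omega j)^+$ is at most $3\omega4^{-j}$.

Take $j=\lceil\log_4(24r\Lambda\omega)\rceil=O(\log\Lambda)$. Then $(S-2\omega j)^+$ sums to at most $M^*$ over these edges. Finally, $\tau+2\omega j=O(\Lambda^{5/8}\log\Lambda)$, which is at most $\Lambda^{3/4}$ for large $\Lambda$. ∎

**Proof of Theorem 1.3:** Let

$$z=\frac1{k+\Lambda^{3/4}}\sum_{i=q+1}^{q+k}z_i .$$

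This vector comes from a table of level $K=q+k+1$. By Propositions 5.5 and 5.6,

$$\Phi(z)\ge\frac{kM^*-O(M^*\Lambda/\log\Lambda)-M^*}{k+\Lambda^{3/4}} .$$

This is at least $(1-\epsilon)M^*$ for some $k=O(\epsilon^{-1}\Lambda/\log\Lambda)$ that does not depend on the network. Proposition 5.3 gives one table for all networks. With this table, Algorithm 5.2 takes $O(rK)$ rounds. ∎

## 6. Approximate bipartite matching

A bipartite graph of maximum degree $\Delta$ corresponds to a network of depth 3 with path counts at most $\Delta$. The communication graph of this network is the bipartite graph itself. Taking $r=3$ in our theorems gives the following.

**Corollary 6.1** *Let $\Delta\ge4$ and $50\le\epsilon^{-1}\le(\log\Delta)^{O(1)}$. Computing a $(1-\epsilon)$-approximate fractional matching in bipartite graphs of maximum degree $\Delta$, with the sides given, takes $\Theta(\epsilon^{-1}\log\Delta/\log\log\Delta)$ rounds in the LOCAL model. The lower bound also holds for randomized algorithms and for integral matchings.*

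Table 1 lists bounds in terms of $\Delta$ and $\epsilon$.

| source | rounds | conditions |
|---|---|---|
| *upper bounds* | | |
| Ahmadi, Kuhn, Oshman [2] | $O(\epsilon^{-2}\log\Delta)$ | fractional, short messages |
| Bar-Yehuda et al. [4] | $O(\log\Delta/\log\log\Delta)$ | integral, randomized, fixed $\epsilon$ |
| Harris [12] | $\tilde O(\epsilon^{-3}\log\Delta)$ plus lower order terms | integral, randomized |
| Theorem 1.3 | $O(\epsilon^{-1}\log\Delta/\log\log\Delta)$ | fractional, nonconstructive |
| *lower bounds* | | |
| Kuhn, Moscibroda, Wattenhofer [15] | $\Omega(\log\Delta/\log\log\Delta)$ | any constant ratio |
| paths (see [5]) | $\Omega(\epsilon^{-1})$ | |
| Theorem 1.1 | $\Omega(\epsilon^{-1}\log\Delta/\log(\epsilon^{-1}\log\Delta))$ | $\epsilon\le1/50$ |
| Theorem 1.1 | $\Omega(\epsilon^{-1}\sqrt{\log\Delta})$ | $\epsilon\le1/50$ |

Table 1: Local $(1-\epsilon)$-approximation of maximum matching

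## 7. Open problems

**Very small $\epsilon$.** When $\epsilon^{-1}$ exceeds every power of $\log\chi$, Theorems 1.1 and 1.3 no longer match. Under the hypotheses of both, their ratio is $O(\sqrt{\log\chi})$. We do not know which bound can be improved.

**Dependence on the size.** Theorem 1.2 leaves a factor of about $\sqrt{\log m}$ below the $O(r\epsilon^{-1}\log m)$ rounds that follow from [15]. Closing this gap includes determining the locality of constant factor matching in terms of $n$.

**Weighted path counts.** Suppose that in-degrees and out-degrees are at most two, and that $50\le\epsilon^{-1}\le r^{O(1)}$. A sweep takes $O(r)$ rounds, so Theorem 1.1 shows that a local reweighting scheme needs $\Omega(r\epsilon^{-1}/\log r)$ sweeps. By Theorem 1.3, no larger bound can be proved from distance alone. We ask whether an explicit scheme with short messages attains this number.
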